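\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\mi}{m_{\mathrm{inf}}}
\newcommand{\ms}{m_{\mathrm{sus}}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Price of Not Knowing Who Infected Whom: Sharp Limits of Variable Selection for Infectious Disease Transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In studies of infectious disease transmission, the source of each infection is rarely known.
We determine what this costs for variable selection from a single epidemic on a weighted contact network of arbitrary topology and degree.
The effective sample size for susceptibility is the number of infections.
For infectiousness, in relative-risk models, it is $J=\sum_{i,j}\pi_{ij}^2$, where $\pi_{ij}$ is the conditional probability that $i$ infected $j$.
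We prove finite-sample selection guarantees for accelerated failure time and relative-risk models with unknown baseline hazards, external infection, and more covariates than individuals, with no assumption on an information matrix.
For screening $p$ independent balanced binary covariates, we find the exact threshold.
A small effect $b$ can be selected when $b^2J\ge(2+\epsilon)\log p$, and no procedure can select it when $b^2J\le(2-\epsilon)\log p$.
Unknown nuisance parameters leave the constant unchanged when their complexity is small relative to $J$.
Under homogeneous mixing, $J$ is at most of the order of the length of follow-up.
An epidemic that produces order $n$ cases in time $O(\log n)$ is therefore worth only $O(\log n)$ traced infections for selecting determinants of infectiousness.
\end{abstract}

\section{Introduction}

Control measures depend on knowing which characteristics make people more infectious and which make them more susceptible.
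The data bear on these two questions differently.
The recipient of an infection is observed, but its source usually has to be inferred from a list of candidates.
Tracing and sequencing shorten that list at considerable expense, so it matters what can be learned without them.

Pairwise survival analysis provides likelihoods for both situations \cite{K11,K13,K15}.
Sharker et al.\ \cite{Sharker} introduced accelerated failure time (AFT) models with external infection.
Lee et al.\ \cite{Lee} added an adaptive LASSO penalty and proved an oracle property for a fixed number of covariates.
Their theorem requires observed infectors, a parametric baseline, and assumed limits for the score and information, normalized by the number of pairs at risk.
They left unobserved infectors and unspecified baselines as open problems.

Less is known about the size of the information loss.
Kenah et al.\ \cite{KBHL} found by simulation that phylogenies improve estimates of infectiousness effects.
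Asaduzzaman \cite{Asad} expressed losses from partial observation through the missing-information identity.
The closest quantitative results that we know concern other models.
The Frobenius norm of the normalized adjacency matrix limits the estimation of peer effects in linear-in-means regression \cite{HL}, and a Frobenius norm governs estimation from one sample of an Ising model \cite{Dagan}.
In an epidemic, the corresponding matrix is random, and it is shaped by the covariate effects being estimated.

In this paper, we show that the relevant matrix is that of the infector probabilities of Wallinga and Teunis \cite{WT}.
Its squared Frobenius norm, evaluated on the realized outbreak, controls selection from above and below and gives the exact threshold.
The epidemic need not consist of independent groups or have a deterministic limit.
In particular, we obtain selection consistency with unobserved infectors and unspecified baselines together.
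We also identify designs in which consistent selection is impossible however many cases occur.

The constant $2$ is familiar from Gaussian sparse regression \cite{Genovese}.
Our procedure combines minimum-complexity estimation \cite{BC} with residual tests in the spirit of conditional randomization \cite{Candes,Liu}.
One lower bound uses a potential argument from online prediction \cite{CBL}.

Section~\ref{sec:data} describes the data, and Section~\ref{sec:methods} gives the procedure and the main theorems.
Section~\ref{sec:design} applies them to study design.
All proofs are in the Appendix.

\section{Infectious Disease Data}\label{sec:data}

\subsection{Stochastic S(E)IR Models}

Individuals $1,\dots,n$ have independent covariate vectors $X_i\in[-1,1]^p$, and a fixed set of them is infected at time zero.
We take $n\ge16$.
The index $0$ denotes an external source, with $X_0=0$.
Latent and infectious periods are treated as fixed.
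Random periods that are independent of the covariates are covered by conditioning.

Each ordered pair $i\ne j$ has a known contact weight $c_{ij}(t)\ge0$.
It vanishes unless $i$ is infectious or external, $j$ is susceptible, and follow-up is continuing.
The basic example is an edge weight multiplied by the at-risk indicator of the pair.

\subsection{Observation}

For each $j$ and $t$, the sources with $c_{ij}(t)>0$ are divided into blocks.
When $j$ is infected, we observe the time $t_j$ and the block $\mathcal V_j$ containing the infector.
Singleton blocks mean that who infected whom is observed, and a single block means that it is unobserved.
Intermediate partitions describe tracing of selected individuals or typing of pathogen lineages.

The data are the covariates and the history $\omega$ of triples $(t_j,j,\mathcal V_j)$.
Weights and partitions may depend on the strict past of $\omega$, but not directly on the covariates.
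For example, follow-up may stop after a prescribed number of infections.

\section{Methods}\label{sec:methods}

\subsection{Contact intervals and hazards}

The hazard of infection of $j$ by $i$ is
\[
h_{ij}(t)=c_{ij}(t)\,g_i(t,\eta_{ij}),\qquad \eta_{ij}=\alpha^\top X_i+\gamma^\top X_j .
\]
Here $\alpha$ contains infectiousness effects and $\gamma$ contains susceptibility effects.
We set $g_0=g^{\rm ext}$, and $g_i(t,\eta)=g^{\rm int}(\tau_i(t),\eta)$ for $i\ge1$, where $\tau_i(t)$ is the infectious age of $i$.
The pair $g=(g^{\rm int},g^{\rm ext})$ is an unknown member of a class $\mathcal G$.
The parameter is $\theta=(\alpha,\gamma,g)$, with $\|\alpha\|_1+\|\gamma\|_1\le B$.
Dots denote derivatives in $\eta$, and $|\cdot|$ is the Euclidean norm.
Throughout, we assume the following for some $K\ge1$.
\begin{enumerate}
\item[(A1)] On every history, $\sum_j\int c_{ij}\dif t\le K$ for each $i\ge1$, and $\sum_{i\ge0}\int c_{ij}\dif t\le K$ for each $j$.
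\item[(A2)] For $g\in\mathcal G$ and $|\eta|\le B$, both $g$ and $\dot g$ take values in $[K^{-1},K]$, and $|\ddot g|\le K$.
\item[(A3)] For each $i\ge1$, coordinate set $\mathcal M$, and vector $x$, almost surely
$\Var(x^\top X_{i,\mathcal M}\mid X_{i,\mathcal M^c})\ge |x|^2/K$.
\end{enumerate}
Condition (A1) bounds the expected number of infectious contacts per person, but not the degree.
Condition (A3) allows dependent covariates, and a covariate may affect both infectiousness and susceptibility.

Condition (A2) covers relative-risk models $g=f(\tau)e^\eta$ with $f$ bounded above and below.
It also covers AFT hazards $e^\eta h(e^\eta\tau)$ with $h(\tau)=\tau^{\nu-1}f(\tau)$.
Here the order $\nu$ at zero is known and $\tau^{\nu-1}$ is absorbed into $c_{ij}$, leaving $g=e^{\nu\eta}f(e^\eta\tau)$.
The unknown $f$ must be smooth and positive, with $\nu+\tau f'(\tau)/f(\tau)$ bounded below by a positive constant.
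Exponential, Weibull, and log-logistic hazards have this form on bounded age intervals.

\subsection{Pairwise likelihood and effective sample sizes}

Call $z=(t,j,\mathcal V)$ a \emph{cell} if $\mathcal V$ is a block for $j$ at time $t$.
On cells, define a measure and weights by
\[
\mu(\dif t,j,\mathcal V)=\sum_{l\in\mathcal V}c_{lj}(t)\dif t,
\qquad
q_i(z)=\frac{c_{ij}(t)\,\mathbf 1\{i\in\mathcal V\}}{\sum_{l\in\mathcal V}c_{lj}(t)} .
\]
Let $N$ be the counting measure of the observed triples.
Its intensity with respect to $\mu$ is
\[
\lambda_\theta(z)=\sum_{i\ge0}q_i(z)\,g_i(t,\eta_{ij})\in[K^{-1},K].
\]
Up to a term depending only on $\omega$, the log likelihood \cite{ABGK,K11} is
\[
\ell(\theta)=\int\log\lambda_\theta\dif N-\int\lambda_\theta\dif\mu .
\]

We treat the two \emph{roles} of a covariate together.
For $i\ge1$ and $z=(t,j,\mathcal V)$, set
\[
\begin{array}{llll}
\text{infectiousness:}&\beta=\alpha,&a_i=q_i,&\sigma_i=q_i\dot g_i/\lambda_\theta,\\[3pt]
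\text{susceptibility:}&\beta=\gamma,&a_i=\mathbf 1\{i=j\},&\sigma_i=a_i\sum_{l\ge0}q_l\dot g_l/\lambda_\theta .
\end{array}
\]
With $a=(a_1,\dots,a_n)$ and $\sigma(\theta)=(\sigma_1,\dots,\sigma_n)$, define
\[
m=\int|a|^2\dif N,\qquad J(\theta)=\int|\sigma(\theta)|^2\dif N .
\]
We write $\mi$ and $\ms$ for the two versions of $m$.
Both are observable, $\ms$ is the number of infections during follow-up, and $\mi\le\ms$.
By (A2), $K^{-4}m\le J\le K^4m$.

In relative-risk models, including the exponential AFT model, $\dot g=g$ and
\[
J_{\rm sus}=\ms,\qquad J_{\rm inf}=\sum_j\sum_{i\ge1}\pi_{ij}^2,
\qquad
\pi_{ij}=\frac{h_{ij}(t_j)\mathbf 1\{i\in\mathcal V_j\}}{\sum_{l\in\mathcal V_j}h_{lj}(t_j)} ,
\]
where $j$ ranges over the infections.
Thus $J_{\rm inf}$ is the expected number of correct internal links in a transmission tree drawn from its conditional distribution given the data.

\subsection{Penalized estimation and selection}

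Take a countable set $\Theta_*$ of parameters and a penalty with $\sum_{\Theta_*}e^{-\pen}\le1$.
Let $\widehat\theta$ maximize $\mathcal Q=\ell-4\pen$ over $\Theta_*$, with ties broken in a fixed order.
For a threshold $\kappa$ and either role, put
\begin{equation}\label{eq:first}
\widehat S_\kappa=\Bigl\{k:\ \mathcal Q(\widehat\theta)-\sup_{\theta'\in\Theta_*,\,\beta'_k=0}\mathcal Q(\theta')>\kappa\Bigr\}.
\end{equation}
Write $\|\theta'-\theta\|=\|\alpha'-\alpha\|_1+\|\gamma'-\gamma\|_1+\|g'-g\|_\infty$.
The \emph{complexity} of $\theta$ is
\[
D(\theta)=\min_{\theta'}\bigl\{\pen(\theta')+n\|\theta'-\theta\|^2\bigr\},
\]
where $\theta'\in\Theta_*$ must have a zero coefficient wherever $\theta$ does.

For example, take coefficients in $n^{-2}\mathbb Z$ and take $g$ in a finite $\delta$-net $\mathcal G_\delta$ of $\mathcal G$.
Give a model with $s$ nonzero coefficients the penalty $\log|\mathcal G_\delta|+C(s+1)\log(np)$.
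For $s\le n$, rounding toward zero and optimizing $\delta$ gives
\[
D(\theta)=O\{(s+1)\log(np)\}
\quad\text{or}\quad
D(\theta)=O\{(s+1)\log(np)+n^{1/(2r+1)}\}.
\]
The first bound is for smooth parametric baselines, and the second is for baselines in a H\"older ball of order $r$ on a bounded interval.

The exact threshold concerns the following setting, for one fixed role.
\begin{enumerate}
\item[(A4)] For a known set $\mathcal K$ of $p_0\ge2$ coordinates, the $X_{ik}$ with $k\in\mathcal K$ are independent uniform signs, independent of the remaining covariates. Their true coefficients in the other role are zero.
\end{enumerate}
Suppose that $\mathcal G$ is totally bounded in the norm $\|g\|_\infty+\|\dot g\|_\infty$, and fix a finite $\xi$-net in that norm.
For a set $S$ of coefficient positions, let $\mathcal N(S)$ contain the parameters with $g$ in this net and with coefficients in $\xi\mathbb Z$ supported on $S$.
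Given $\epsilon\in(0,1)$, the two-stage selector is as follows.
\begin{enumerate}[(1)]
\item \textbf{Select strong effects.} Compute \eqref{eq:first} in both roles. Call the selected positions $S_1$.
\item \textbf{Refit without each candidate.} For $k\in\mathcal K$, average each $\lambda_{\theta'}$ over the $2^n$ values of $Z=(X_{1k},\dots,X_{nk})$, holding $\omega$ fixed. Maximize $\mathcal Q$ with these averaged intensities, and call the fitted intensity $\widetilde\lambda$.
\item \textbf{Test the residuals.} For each $\theta^\circ\in\mathcal N(S_1)$, set $v=\sigma(\theta^\circ)$ and
\begin{equation}\label{eq:res}
R=\int v\,(\dif N-\widetilde\lambda\dif\mu)\in\mathbb R^n .
\end{equation}
Add $k$ to the selected set if, for some $\theta^\circ$,
\begin{equation}\label{eq:test}
(Z\cdot R)^2>(2+\epsilon/2)\,|R|^2\log p_0 .
\end{equation}
\end{enumerate}
The average in step (2) is computed term by term, since each pairwise hazard involves at most two of the signs.

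\subsection{Selection properties}

Below, $c$ and $C$ are positive constants depending only on $K$ and $B$.
In particular, they do not depend on $n$, $p$, the network, or the observation scheme.
We measure selection error by
\[
\rho(\beta,\beta')=\sum_{k:\,\beta_k\beta_k'=0}(\beta_k-\beta'_k)^2 ,
\]
the total squared size of the effects present in exactly one of the two models.

\begin{theorem}\label{thm:upper}
There is $C_0=C_0(K,B)$ such that, for every $\theta$ and $x>0$, the following hold with $P_\theta$-probability at least $1-2e^{-x}$.
\begin{enumerate}[(i)]
\item $\mi\,\rho(\widehat\alpha,\alpha)+\ms\,\rho(\widehat\gamma,\gamma)+\pen(\widehat\theta)\le C_0\{D(\theta)+x\}$.
\item In both roles and for every $\kappa\ge C_0\{D(\theta)+x\}$,
\[
\{k:m\beta_k^2\ge C_0\kappa\}\subseteq\widehat S_\kappa\subseteq\{k:\beta_k\ne0\}.
\]
\end{enumerate}
\end{theorem}

Part (ii) gives exact selection once each nonzero coefficient is large relative to the effective sample size for its role.
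With a parametric baseline and $s\ge1$ effects, part (i) says that the fitted model has $O(s)$ terms.
Among infectiousness effects of size at least $b$, it misses $O\{s\log(np)/(b^2\mi)\}$.
The next result shows that $\mi$ cannot be replaced by a quantity of larger order.

\begin{theorem}\label{thm:lower}
Suppose that:
\begin{enumerate}[(i)]
\item Condition (A4) holds, and $\theta$ has no nonzero coefficient on $\mathcal K$.
\item For $k\in\mathcal K$, the parameter $\theta_k$ is obtained from $\theta$ by setting $\beta_k=b\ne0$, and it satisfies the bound $B$.
\item $\widehat S$ is any data-dependent subset of $\mathcal K$ with at most $s$ elements, where $1\le s<p_0$.
\end{enumerate}
Put $y=\log(p_0/s)$. Then
\begin{equation}\label{eq:lowA}
\frac1{p_0}\sum_{k\in\mathcal K}P_{\theta_k}\Bigl(k\in\widehat S,\ b^2m\le\frac{y}{4K^4}\Bigr)\le e^{-y/4}.
\end{equation}
For every $\epsilon\in(0,1)$, there is $b_0=b_0(\epsilon,K,B)>0$ such that, if $|b|\le b_0$,
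\begin{equation}\label{eq:lowB}
\frac1{p_0}\sum_{k\in\mathcal K}P_{\theta_k}\bigl(k\in\widehat S,\ b^2J(\theta_k)\le(2-\epsilon)y\bigr)\le2e^{-\epsilon^2y/128}.
\end{equation}
\end{theorem}

These bounds hold on each network, even when everything except $k$ is known.
For that problem we may take $\Theta_*=\{\theta_k\}$ and $D=\log p_0$ in Theorem~\ref{thm:upper}.
The threshold is therefore $b^2m\asymp\log p_0$ for every effect size.
The constant in \eqref{eq:lowB} can be attained without knowing the baselines or the other effects.

\begin{theorem}\label{thm:sharp}
Suppose that:
\begin{enumerate}[(i)]
\item Condition (A4) holds, and $\theta$ has at most $s$ nonzero coefficients.
\item $\mathcal G$ is totally bounded in the norm $\|g\|_\infty+\|\dot g\|_\infty$.
\item $\kappa\ge\max[1,\,C_0\{D(\theta)+\log p_0\}]$.
\end{enumerate}
For every $\epsilon\in(0,1)$, there are $\xi>0$ and $C_\epsilon$, depending only on $(\epsilon,K,B,s,\mathcal G)$, such that the following holds with probability at least $1-C_\epsilon/\log p_0$.
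The two-stage selector includes no zero coefficient and, if $\mi\ge C_\epsilon\kappa$, it includes every $k\in\mathcal K$ with
\[
\beta_k^2J(\theta)\ge(2+\epsilon)\log p_0 .
\]
\end{theorem}

Thus, for bounded $s$, $p_0\to\infty$, and $D(\theta)+\log p_0=o(\mi)$, the smallest selectable effect is
\[
\{1+o(1)\}\sqrt{2\log p_0/J}.
\]
In relative-risk models, failing to observe infectors leaves this value unchanged for susceptibility.
For infectiousness, it multiplies the value by
\[
\Bigl(\text{number of internal infections}\Big/\sum_j\sum_{i\ge1}\pi_{ij}^2\Bigr)^{1/2}.
\]

\section{Consequences for Study Design}\label{sec:design}

In this section the role is infectiousness.

\begin{theorem}\label{thm:size}
\begin{enumerate}[(i)]
\item Without external infection, $\mi\ge\sum_j|\mathcal V_j|^{-1}$, with equality if the members of each $\mathcal V_j$ have equal weights. If there is also just one initial case, $\mi\ge\log(1+\ms)$.
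\item Suppose that infectors are unobserved, follow-up lasts at most $T$, and $c_{ij}\le K/d$ for all $i\ge1$. Then $P_\theta(\mi>2K^2nT/d+x)\le e^{-x}$ for all $x>0$.
\item If, in (ii), $nT/d$ stays bounded as $n\to\infty$, no procedure consistently distinguishes two of the parameters $\theta_k$ in Theorem~\ref{thm:lower}.
\end{enumerate}
\end{theorem}

Consider outbreaks with order $n$ infections, no external source, and unobserved infectors.
In households of bounded size, $\mi\asymp n$, which is consistent with the favorable simulations in \cite{Lee}.
On a network of degree $d$ with weights of order $1/d$ and bounded follow-up, $\mi\asymp n/d$, although the number of pairs at risk can be of order $nd$.
Under homogeneous mixing, with one initial case and follow-up $O(\log n)$, we have $\mi\asymp\log n$.

In the last design, a sufficiently small fixed effect cannot be found among $n^{0.01}$ candidates.
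If the infectors were known, effects of order $\sqrt{(\log n)/n}$ could be found.
With bounded follow-up, part (iii) rules out selection consistency even for two covariates.

Since $D$ usually contains a term $\log n$, homogeneous mixing lies at the edge of Theorem~\ref{thm:sharp}.
When one rate is unknown, an explicit test reaches it.

\begin{theorem}\label{thm:simple}
Suppose that:
\begin{enumerate}[(i)]
\item Condition (A4) holds and there is no external infection.
\item $g^{\rm int}=\lambda_0e^\eta$ with $\lambda_0$ unknown, and the only nonzero coefficient is $\alpha_k=b$ for some $k\in\mathcal K$.
\end{enumerate}
Apply \eqref{eq:test} to each candidate, with $v=(q_1,\dots,q_n)$ and with $\widetilde\lambda$ equal to $\ms/\int\dif\mu$ truncated to $[K^{-1},K]$.
There are $b_0>0$ and $C_\epsilon$, depending only on $(\epsilon,K,B)$, such that the following holds for $|b|\le b_0$ with probability at least $1-C_\epsilon/\log p_0$.
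No candidate other than $k$ is selected, and $k$ is selected if
\[
b^2\mi\ge(2+\epsilon)\log p_0\quad\text{and}\quad \mi\ge C_\epsilon\log\log n .
\]
\end{theorem}

Here $R_i$ is the number of infections attributed to $i$ minus the number expected from $i$'s contacts.
By Theorem~\ref{thm:size}(i), the last condition holds on every network once an outbreak from one case reaches $(\log n)^{C_\epsilon}$ infections.
In this model $J=\{1+O(|b|)\}\mi$, so the constant matches \eqref{eq:lowB}.

\section{Discussion}

In relative-risk models, an infection contributes one unit of information for selecting determinants of susceptibility and $\sum_{i\ge1}\pi_{ij}^2$ units for selecting determinants of infectiousness.
Resolving a case with $d$ equally plausible internal sources therefore adds $1-1/d$ units.
In a large, well-mixed outbreak, tracing order $\log n$ cases can add as much as all the remaining cases provide.

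Several limitations remain.
The lower bounds and the exact constant use (A4).
A covariate whose distribution varies systematically across the network may carry more information, although Theorem~\ref{thm:upper} still applies.
For effects that are not small, we determine the threshold only up to a constant.
Our general procedure searches over supports, and we do not prove the same guarantees for the adaptive LASSO or derive a limiting distribution after selection.
Finally, we take infection times as observed, and a general phylogeny imposes constraints that our partitions do not represent.

\begin{thebibliography}{99}
\bibitem{ABGK} Andersen, P.~K., \O.~Borgan, R.~D. Gill, and N.~Keiding (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\bibitem{Asad} Asaduzzaman, M. (2026). Identifiability and information-based inference for epidemic transmission models under partial observation. arXiv:2607.23079.
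\bibitem{BC} Barron, A.~R. and T.~M. Cover (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.
\bibitem{Candes} Cand\`es, E., Y.~Fan, L.~Janson, and J.~Lv (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80, 551--577.
\bibitem{CBL} Cesa-Bianchi, N. and G.~Lugosi (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\bibitem{Dagan} Dagan, Y., C.~Daskalakis, N.~Dikkala, and A.~V. Kandiros (2021). Learning Ising models from one or multiple samples. \emph{Proc. 53rd ACM STOC}.
\bibitem{Genovese} Genovese, C.~R., J.~Jin, L.~Wasserman, and Z.~Yao (2012). A comparison of the lasso and marginal regression. \emph{J. Mach. Learn. Res.} 13, 2107--2143.
\bibitem{GM} Gr\"unwald, P.~D. and N.~A. Mehta (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. \emph{J. Mach. Learn. Res.} 21(56).
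\bibitem{HL} Hayes, A. and K.~Levin (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.
\bibitem{K11} Kenah, E. (2011). Contact intervals, survival analysis of epidemic data, and estimation of $R_0$. \emph{Biostatistics} 12, 548--566.
\bibitem{K13} Kenah, E. (2013). Non-parametric survival analysis of infectious disease data. \emph{J. R. Stat. Soc. B} 75, 277--303.
\bibitem{K15} Kenah, E. (2015). Semiparametric relative-risk regression for infectious disease transmission data. \emph{J. Amer. Statist. Assoc.} 110, 313--325.
\bibitem{KBHL} Kenah, E., T.~Britton, M.~E. Halloran, and I.~M. Longini (2016). Molecular infectious disease epidemiology: survival analysis and algorithms linking phylogenies to transmission trees. \emph{PLoS Comput. Biol.} 12, e1004869.
\bibitem{Lee} Lee, J., P.~M. Schnell, G.~A. Rempala, and E.~Kenah (2026). Variable selection for infectious disease transmission via penalized pairwise accelerated failure time models. arXiv:2610.00176.
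\bibitem{Liu} Liu, M., E.~Katsevich, L.~Janson, and A.~Ramdas (2022). Fast and powerful conditional randomization testing via distillation. \emph{Biometrika} 109, 277--293.
\bibitem{RV} Rudelson, M. and R.~Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18(82).
\bibitem{Sharker} Sharker, Y., Z.~Diallo, W.~R. KhudaBukhsh, and E.~Kenah (2024). Pairwise accelerated failure time regression models for infectious disease transmission in close-contact groups with external sources of infection. \emph{Stat. Med.} 43.
\bibitem{WT} Wallinga, J. and P.~Teunis (2004). Different epidemic curves for severe acute respiratory syndrome reveal similar impacts of control measures. \emph{Am. J. Epidemiol.} 160, 509--516.
\end{thebibliography}

\appendix
\section*{Appendix}

\subsection*{Preliminaries}

Following \cite{GM}, write $F\preceq0$ under a measure of mass at most one if $e^F$ has integral at most one.
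The event $F>x$ then has measure at most $e^{-x}$.
By H\"older's inequality, the relation is preserved by linear combinations with nonnegative weights summing to at most one.
We call this \emph{averaging}.
All filtrations contain the covariates at time zero.

We use three facts.
First, if $N$ has intensity $\lambda\le K$ and $f$ is bounded and predictable, the exponential supermartingale for counting processes \cite{ABGK} gives
\begin{equation}\label{eq:exp}
\int f\dif N-\int(e^f-1)\lambda\dif\mu\preceq0 .
\end{equation}
With $\widetilde m=\int|a|^2\dif\mu$ and $f=u|a|^2$, this implies
\begin{equation}\label{eq:m}
u(m-2K\widetilde m)\preceq0,\qquad0\le u\le1 .
\end{equation}

Second, let $\mathbf e$ be a vector of independent uniform signs and let $G$ be positive semidefinite.
The exponential-moment form of the Hanson--Wright inequality \cite{RV} gives
\begin{equation}\label{eq:HW}
\E\exp\{u(\mathbf e^\top G\mathbf e-\tr G)\}\le\exp\{Cu^2\|G\|_{\rm op}\tr G\}
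\quad\text{if }|u|\,\|G\|_{\rm op}\le c .
\end{equation}

Third, in either role, $\sum_ia_i\le1$ and $\int a_i\dif\mu\le K$.
If $|v_i|\le Ca_i$, then $(x\cdot v)^2\le C\sum_ia_ix_i^2$ by Cauchy--Schwarz.
Integration and duality give
\begin{equation}\label{eq:schur}
\int(x\cdot v)^2\dif\mu\le C|x|^2,\qquad
\Bigl|\int vf\dif\mu\Bigr|^2\le C\int f^2\dif\mu .
\end{equation}

\subsection*{Separation of models}

Put $H=\int(\lambda_\theta-\lambda_{\theta'})^2\dif\mu$.
The following lemma replaces an assumption on the information matrix.
It is proved under the model that omits the covariates in question, where they are conditionally independent across individuals.

\begin{lemma}\label{lem:sep}
In either role, let $\mathcal M=\{k:\beta'_k=0\}$ and $\varrho=|\beta_{\mathcal M}|^2$.
Then $c\varrho m-H\preceq0$ under $P_{\theta'}$.
\end{lemma}

\begin{proof}
\emph{(i) Infectiousness.}
Condition on $\omega$ and all coordinates outside $\mathcal M$.
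Under $\theta'$, the vector $X_{j,\mathcal M}$ enters the likelihood only through cells with recipient $j$.
The corresponding factor lies in $[K^{-1}e^{-K^2},K]$.
These vectors are therefore conditionally independent, each with density at least $c$ relative to its law given $X_{j,\mathcal M^c}$.
Such a change of density retains at least a fraction $c$ of every variance.
By (A3), $\Var(\alpha^\top X_j)\ge c\varrho$.

Choose $U\subseteq\{1,\dots,n\}$, depending only on $\omega$, such that
\[
\sum_{i\in U}\int_{\{j\notin U\}}q_i^2\dif\mu\ge\widetilde m/4 .
\]
Such a set exists because a uniformly random subset gives equality in expectation.
Condition also on $X_j$ for $j\notin U$, and work in $L^2(\mu)$ on the cells with recipient outside $U$.
There,
\[
\lambda_\theta-\lambda_{\theta'}=f_0+\sum_{i\in U}f_i,\qquad f_i=q_i\,g_i(t,\eta_{ij}),
\]
where $f_0$ is fixed and the $f_i$ are independent.

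Let $\Delta_i$ be the difference between $f_i$ and an independent copy.
The $\Delta_i$ are independent and symmetric, and $|\Delta_i|\le Kq_i$.
By \eqref{eq:schur}, their Gram matrix has norm at most $C$.
For a small constant $u\le1$,
\begin{align*}
(\E e^{-uH})^2
&\le\E\exp\Bigl(-\frac u2\Bigl\|\sum_{i\in U}\mathbf e_i\Delta_i\Bigr\|^2\Bigr)\\
&\le\prod_{i\in U}\E\exp\Bigl(-\frac u4\|\Delta_i\|^2\Bigr)
\le\exp\Bigl(-\frac u8\sum_{i\in U}\E\|\Delta_i\|^2\Bigr).
\end{align*}
The three steps use $\|f\|^2+\|f'\|^2\ge\|f-f'\|^2/2$, then \eqref{eq:HW}, and then $e^{-x}\le1-x/2$ on $[0,1]$.
Since $\dot g\ge K^{-1}$, the last sum is at least $c\varrho\widetilde m$.
Thus $c\varrho\widetilde m-H\preceq0$.
Because $\varrho\le B^2$, we may average this with \eqref{eq:m}, taking $u$ there to be a small multiple of $\varrho$.
This proves the claim.

\emph{(ii) Susceptibility.}
Condition on $\omega$, the true infectors, and all coordinates outside $\mathcal M$.
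The complete-data likelihood under $\theta'$ factors over sources, and only the factor of source $i$ involves $X_{i,\mathcal M}$.
These vectors are again conditionally independent.
Call an individual \emph{ordinary} if they infected at most $4K^2$ others.
The factor of an ordinary $j$ lies between two positive constants, so $\Var(\gamma^\top X_j)\ge c\varrho$.

Let $H_j$ be the part of $H$ from cells with recipient $j$, and let $\mu_j\le K$ be their measure.
Then $H_j\le K^3$.
Reveal the vectors $X_{j,\mathcal M}$ in order of infection, with uninfected individuals last.
When $j$ is reached, all its possible sources have been revealed.
On its cells, $\lambda_{\theta'}$ is fixed and $\lambda_\theta$ is a function of $\gamma^\top X_j$ with derivative at least $K^{-1}$.
For ordinary $j$, it follows that
\[
\E(e^{-H_j/K^3}\mid\text{past})\le\exp\{-\E(H_j\mid\text{past})/(2K^3)\}\le e^{-c\varrho\mu_j}.
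\]
At most $m/(4K^2)$ individuals are not ordinary, and $\sum_j\mu_j=\widetilde m$.
Iterating the conditional expectations gives
\[
c\varrho\{\widetilde m-m/(4K)\}-H\preceq0 .
\]
Decrease $c$ if necessary, and average with \eqref{eq:m} at $u=c\varrho/(2K)$.
This cancels $\widetilde m$ and leaves a positive multiple of $\varrho m$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Fix $\theta'$, and let $\mathbb A$ be the measure $(\dif P_\theta\dif P_{\theta'})^{1/2}$, which has mass at most one.
Apply \eqref{eq:exp} with $f=\frac12\log(\lambda_{\theta'}/\lambda_\theta)$.
It gives $\frac12\int(\lambda_\theta^{1/2}-\lambda_{\theta'}^{1/2})^2\dif\mu\preceq0$ under $\mathbb A$, and hence
\begin{equation}\label{eq:hell}
H/(8K)\preceq0\quad\text{under }\mathbb A .
\end{equation}
By Cauchy--Schwarz, $F\preceq0$ under either $P_\theta$ or $P_{\theta'}$ implies $F/2\preceq0$ under $\mathbb A$.
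Apply this to Lemma~\ref{lem:sep}, in both roles and with the parameters in both orders.
Average the four resulting relations, each with weight $1/(64K)$, and \eqref{eq:hell}, with weight $1/2$.
We obtain $c\Psi(\theta')\preceq0$ under $\mathbb A$, where
\[
\Psi(\theta')=H+\mi\,\rho(\alpha,\alpha')+\ms\,\rho(\gamma,\gamma').
\]
Equivalently, $\frac12\{\ell(\theta')-\ell(\theta)\}+c\Psi(\theta')\preceq0$ under $P_\theta$.
By a union bound, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:up}
\mathcal Q(\theta')\le\ell(\theta)+2x-2c\Psi(\theta')-2\pen(\theta')\quad\text{for all }\theta'\in\Theta_* .
\end{equation}

Let $\theta^*$ attain $D(\theta)$.
Taking $f=\log(\lambda_\theta/\lambda_{\theta^*})$ in \eqref{eq:exp} gives
\[
\ell(\theta)-\ell(\theta^*)-\int(\lambda_\theta-\lambda_{\theta^*})^2\lambda_{\theta^*}^{-1}\dif\mu\preceq0 .
\]
The integral is at most $Cn\|\theta^*-\theta\|^2$.
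Thus, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:down}
\mathcal Q(\widehat\theta)\ge\mathcal Q(\theta^*)\ge\ell(\theta)-x-CD(\theta).
\end{equation}
The maximizer exists because $\ell$ is bounded and the sublevel sets of $\pen$ are finite.
Combining \eqref{eq:up} and \eqref{eq:down} bounds $\Psi(\widehat\theta)+\pen(\widehat\theta)$ and proves (i).

If $\beta_k=0$, then $\beta^*_k=0$, so the difference in \eqref{eq:first} is at most $3x+CD(\theta)$.
If $\beta_k\ne0$, every $\theta'$ with $\beta_k'=0$ has $\Psi(\theta')\ge m\beta_k^2$.
The difference is then at least $2cm\beta_k^2-3x-CD(\theta)$.
This proves (ii).
\end{proof}

\subsection*{Averaging over one covariate}

Assume (A4), fix $k\in\mathcal K$, and suppose that $b=\beta_k\ne0$.
Let $Z$ be the $k$th covariate column, and call a quantity \emph{$Z$-free} if it depends only on $\omega$ and the other columns.
Let $\bar\lambda$ be the average of $\lambda_\theta$ over $Z$.
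Each term of $\lambda_\theta$ involves at most one sign, so
\[
\lambda_\theta=\bar\lambda\,(1+b\,Z\cdot w)
\]
for a predictable $Z$-free vector $w$.
It is obtained from the formula for $\sigma$ by replacing $\lambda_\theta$ with $\bar\lambda$, and $\dot g$ with $\{g(\eta^0+b)-g(\eta^0-b)\}/(2b)$.
Here $\eta^0$ is the linear predictor without coordinate $k$.
Put $W=\int|w|^2\dif N$.
By (A2),
\begin{equation}\label{eq:w}
K^{-2}a_i\le w_i\le K^2a_i,\qquad|w_i-\sigma_i(\theta)|\le C|b|a_i,\qquad|J(\theta)-W|\le C|b|W .
\end{equation}
Let $\bar P$ have the same covariate law and intensity $\bar\lambda$, and put $L=\dif P_\theta/\dif\bar P$.
Under $\bar P$, the vector $Z$ is independent of all $Z$-free quantities.

\begin{lemma}\label{lem:mom}
The following hold under $\bar P$.
\begin{enumerate}[(i)]
\item Let $v$ be predictable and $Z$-free with $|v_i|\le Ca_i$. Put $Q_v=\int(Z\cdot v)^2\bar\lambda\dif\mu$ and $V_v=\int|v|^2\dif N$. Then $\pm u(Q_v-V_v)-Cu^2V_v\preceq0$ for $0<u\le c$.
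\item For $r>1$ and $\delta>0$, if $|b|$ is small enough in terms of $(r,\delta,K,B)$, then
\[
r\log L-\{r(r-1)/2+\delta\}\,b^2W\preceq0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\widetilde V=\int|v|^2\bar\lambda\dif\mu$.
Apply \eqref{eq:HW} to $Z$, using \eqref{eq:schur}, and apply \eqref{eq:exp} with $f=\mp u|v|^2$.
This gives
\[
\pm u(Q_v-\widetilde V)-Cu^2\widetilde V\preceq0,\qquad
\pm u(\widetilde V-V_v)-Cu^2\widetilde V\preceq0 .
\]
The second relation, at a fixed small $u$, also gives $c(\widetilde V-2V_v)\preceq0$.
Average the three with weights $1/4$, $1/4$, and $Cu^2/(2c)$.
The terms in $\widetilde V$ cancel, and rescaling $u$ gives (i).

(ii) Fix $\delta'\in(0,1)$, and put $r'=r/(1-\delta')$ and $A=(1+\delta')r'(r'-1)/2$.
Apply \eqref{eq:exp} with $f=r'\log(1+bZ\cdot w)$ to get
\[
r'\log L-\int\{(1+bZ\cdot w)^{r'}-1-r'bZ\cdot w\}\bar\lambda\dif\mu\preceq0 .
\]
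Since $|Z\cdot w|\le K^2$, Taylor's theorem gives $r'\log L-Ab^2Q_w\preceq0$ for small $b$.
By (i), $u\{Q_w-(1+\delta')W\}\preceq0$ for some $u>0$ that does not depend on $b$.
Average these with weights $1-\delta'$ and $(1-\delta')Ab^2/u$, whose sum is at most one for small $b$.
The result is $r\log L-(1-\delta'^2)Ab^2W\preceq0$.
Now take $\delta'$ small.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Apply the preceding construction to each $\theta_k$.
The objects $\bar\lambda$, $w$, $W$, and $\bar P$ are the same for all $k\in\mathcal K$.

\emph{(i) Arbitrary effect size.}
Put $f=b\bar\lambda w$, so that $\lambda_{\theta_k}=\bar\lambda+Z\cdot f$ and $|f_i|\le K|b|a_i$.
Define
\[
\widehat Z_i(t)=\tanh\{2Y_i(t-)\},\qquad
\lambda^\sharp=\bar\lambda+\widehat Z\cdot f,\qquad
Y(t)=\int_{[0,t]}f\,\Bigl(\frac{\dif N}{\lambda^\sharp}-\dif\mu\Bigr).
\]
This recursion is explicit, because $\widehat Z$ affects $Y$ only at the finitely many infections.
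The intensity $\lambda^\sharp$ is a convex combination of values of $\bar\lambda+Z\cdot f$, so it lies in $[K^{-1},K]$.
It does not involve the columns in $\mathcal K$.
Let $P^\sharp$ be the law with this intensity, and let $L_k=\dif P_{\theta_k}/\dif P^\sharp$.
The inequality $\log x\le x-1$ gives
\[
\log L_k\le\int(\lambda_{\theta_k}-\lambda^\sharp)\Bigl(\frac{\dif N}{\lambda^\sharp}-\dif\mu\Bigr)
=Z\cdot Y(\infty)-\int\widehat Z\cdot\dif Y .
\]
The function $\Phi(Y)=\frac12\sum_i\log\cosh(2Y_i)$ has gradient $(\tanh2Y_i)_i$ and Hessian at most twice the identity.
Applying the chain rule between jumps and Taylor's theorem at jumps,
\[
\Phi\{Y(\infty)\}\le\int\widehat Z\cdot\dif Y+\sum_t|Y(t)-Y(t-)|^2\le\int\widehat Z\cdot\dif Y+K^4b^2m .
\]
Consequently,
\[
L_k^2\,e^{-2K^4b^2m}\le\prod_i\frac{\exp\{2Z_iY_i(\infty)\}}{\cosh\{2Y_i(\infty)\}} .
\]
The right side has $P^\sharp$-expectation one, because $Z$ is independent of $Y$.
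By Cauchy--Schwarz, the $k$th probability in \eqref{eq:lowA} is at most $e^{y/4}P^\sharp(k\in\widehat S)^{1/2}$.
Since $\sum_kP^\sharp(k\in\widehat S)\le s$, Jensen's inequality gives \eqref{eq:lowA}.

\emph{(ii) The sharp constant.}
Now let $L_k=\dif P_{\theta_k}/\dif\bar P$ and $y'=(1-\epsilon/8)y$.
Then
\[
\frac1{p_0}\sum_kP_{\theta_k}(k\in\widehat S,\ L_k\le e^{y'})\le e^{y'}s/p_0=e^{-\epsilon y/8}.
\]
For small $b$, \eqref{eq:w} shows that the event in \eqref{eq:lowB} implies $b^2W\le(2-3\epsilon/4)y$.
Put $u=\epsilon/16$, and apply Lemma~\ref{lem:mom}(ii) with $r=1+u$ and $\delta=u^2/2$:
\begin{align*}
P_{\theta_k}\{L_k>e^{y'},\ b^2W\le(2-3\epsilon/4)y\}
&\le\exp\{-uy'+u(1+2u)(1-3\epsilon/8)y\}\\
&\le e^{-\epsilon^2y/128}.
\end{align*}
Adding the two bounds proves \eqref{eq:lowB}.
\end{proof}

\subsection*{Power of the residual test}

\begin{lemma}\label{lem:power}
Let $\kappa\ge1$, and let $\widetilde\lambda$ be $Z$-free with
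\begin{equation}\label{eq:fit}
\bar P\Bigl\{\int(\widetilde\lambda-\bar\lambda)^2\dif\mu>C(\kappa+x)\Bigr\}\le2e^{-x}\quad\text{for all }x>0 .
\end{equation}
For every $\delta\in(0,1)$, there are positive $\zeta$, $b_0$, and $C_\delta$, depending only on $(\delta,K,B)$, with the following property.
If $0<|b|\le b_0$ and $v$ is predictable and $Z$-free with $|v_i-w_i|\le\zeta a_i$, then the residual \eqref{eq:res} satisfies
\[
P_\theta\bigl\{(Z\cdot R)^2\le(1-\delta)b^2W|R|^2,\ W\ge y_0\bigr\}\le\frac{C_\delta}{b^2y_0}
\quad\text{for all }y_0\ge C_\delta\kappa .
\]
\end{lemma}

\begin{proof}
We choose $\zeta\le1/12$ small in terms of $\delta$, and then $b_0\le\zeta$ small and $C_\delta\ge1$ large in terms of $\zeta$.
Fix $y\ge y_0$ and let $\mathcal E=\{y\le W<2y\}$.
Call an event $\mathcal F$ \emph{negligible} if $P_\theta(\mathcal F\cap\mathcal E)$ is at most a constant depending on $(\zeta,K,B)$ times $1/(b^2y)$.
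Lemma~\ref{lem:mom}(ii), with $r=2$ and its $\delta$ equal to $1$, and Cauchy--Schwarz give
\[
P_\theta(\mathcal F\cap\mathcal E)\le e^{2b^2y}\,\bar P(\mathcal F\cap\mathcal E)^{1/2}.
\]
Hence $\mathcal F$ is negligible whenever $\bar P(\mathcal F\cap\mathcal E)\le Ce^{-6b^2y}$.

Write $R=M+R'+R''$, where
\[
M=\int v\,(\dif N-\lambda_\theta\dif\mu),\quad
R'=b\int v\,(Z\cdot w)\bar\lambda\dif\mu,\quad
R''=\int v\,(\bar\lambda-\widetilde\lambda)\dif\mu .
\]
The bounds \eqref{eq:p1}--\eqref{eq:p4} below hold on $\mathcal E$ outside negligible events.

\emph{(i) Signal.}
Apply Lemma~\ref{lem:mom}(i) to $w$ and to $(v-w)/\zeta$, noting that $m\le K^4W$.
On $\mathcal E$, outside $\bar P$-probability $3e^{-c\zeta^2y}$, we have $|Q_w-W|\le\zeta y$ and $Q_{v-w}\le C\zeta^2y$.
Cauchy--Schwarz and \eqref{eq:schur} then give
\begin{equation}\label{eq:p1}
|Z\cdot R'-bW|\le C\zeta|b|y,\qquad|R'|^2\le Cb^2y,\qquad Q_v\le Cy .
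\end{equation}

\emph{(ii) Fitting error.}
By \eqref{eq:schur}, \eqref{eq:fit}, and $y\ge C_\delta\kappa$, we have $\bar P(|R''|^2>\zeta^3y)\le2e^{-c\zeta^3y}$.
The vector $R''$ is $Z$-free, so Hoeffding's inequality gives
\[
\bar P\bigl(|Z\cdot R''|>\zeta|b|y,\ |R''|^2\le\zeta^3y\bigr)\le2e^{-b^2y/(2\zeta)}.
\]
Both events are negligible. Thus
\begin{equation}\label{eq:p2}
|R''|^2\le\zeta^3y,\qquad|Z\cdot R''|\le\zeta|b|y .
\end{equation}

\emph{(iii) Noise in the numerator.}
Let $M(t)$ be the integral defining $M$, taken up to time $t$.
Under $P_\theta$, $Z\cdot M(t)$ is a martingale with continuous predictable variation at most $K^2Q_v$.
Stop it when this variation reaches $K^2Cy$, and apply Chebyshev's inequality.
The event $\{|Z\cdot M|>\zeta|b|y,\ Q_v\le Cy\}$ has probability at most $C/(\zeta^2b^2y)$.
Thus
\begin{equation}\label{eq:p3}
|Z\cdot M|\le\zeta|b|y .
\end{equation}

\emph{(iv) Noise in the denominator.}
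Let $V(t)=\int_{[0,t]}|v|^2\dif N$ and $T_y=\inf\{t:V(t)\ge3y\}$.
Then $V(T_y)\le Cy$.
On $\mathcal E$, we have $V(\infty)\le(1+C\zeta)W<3y$, so $T_y=\infty$.
Integration by parts gives
\[
|M(t)|^2-V(t)=2\int_{[0,t]}(M_-\cdot v)(\dif N-\lambda_\theta\dif\mu).
\]
Use $(M_-\cdot v)^2\le C\sum_ia_iM_{i,-}^2$, the bound $\int a_i\dif\mu\le K$, and Doob's inequality:
\[
\E_\theta\{|M(T_y)|^2-V(T_y)\}^2\le C\sum_i\E_\theta\sup_{t\le T_y}M_i(t)^2\le C\,\E_\theta V(T_y)\le Cy .
\]
By Chebyshev's inequality, outside probability $C/(\zeta^2y)$,
\begin{equation}\label{eq:p4}
|M|^2\le(1+C\zeta)W .
\end{equation}

Combining \eqref{eq:p1}--\eqref{eq:p4} gives
\[
|Z\cdot R|\ge(1-C\zeta)|b|W,\qquad|R|\le(1+C\zeta)W^{1/2}.
\]
For small $\zeta$, these imply $(Z\cdot R)^2>(1-\delta)b^2W|R|^2$.
Sum the exceptional probabilities over $y=2^ly_0$, $l\ge0$, to finish the proof.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:sharp}}
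\begin{proof}
Let $S$ be the true set of nonzero positions in both roles.
Apply Theorem~\ref{thm:upper} with $x=\log p_0$.
Outside probability $2/p_0$, its conclusions hold, and in particular $S_1\subseteq S$.

\emph{(i) No false selections.}
Let $k\in\mathcal K$ have $\beta_k=0$.
Its column $Z$ is independent of $\omega$ and the other columns.
For each $\theta^\circ$ in the deterministic set $\mathcal N(S)\supseteq\mathcal N(S_1)$, the residual $R$ is $Z$-free.
By Hoeffding's inequality, \eqref{eq:test} has probability at most $2p_0^{-1-\epsilon/4}$.
The size of $\mathcal N(S)$ is bounded in terms of $(s,B,\xi,\mathcal G)$.
A union bound over $k$ and $\theta^\circ$ gives a total error probability of at most $C_\epsilon p_0^{-\epsilon/4}$.

\emph{(ii) Large coefficients.}
Take $C_\epsilon\ge C_0/\xi^2$.
If $\mi\ge C_\epsilon\kappa$, then $S_1$ contains every coefficient of magnitude greater than $\xi$ in either role, because $\ms\ge\mi$.

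\emph{(iii) Small coefficients.}
Let $k\in\mathcal K$ and $b=\beta_k$, with $0<|b|\le\xi$.
Construct a deterministic $\theta^\circ$ from $\theta$ as follows.
Delete the coefficients of magnitude at most $\xi$, round the others toward zero in $\xi\mathbb Z$, and replace $g$ by a nearest net point.
On the event in (ii), $\theta^\circ\in\mathcal N(S_1)$.
The vector $v=\sigma(\theta^\circ)$ is predictable and $Z$-free.
By (A2) and \eqref{eq:w}, $|v_i-w_i|\le C(s+2)\xi a_i$.

We next verify \eqref{eq:fit}.
The averaged intensities lie in $[K^{-1},K]$ and are Lipschitz in $\|\theta'-\theta\|$.
These are the only properties of the intensities used for \eqref{eq:hell} and \eqref{eq:down}.
Thus \eqref{eq:up}, with $\Psi$ replaced by $H$, and \eqref{eq:down} hold for the averaged family under $\bar P$.
Together with $D(\theta)\le C\kappa$, they give \eqref{eq:fit}.

For small $\xi$, Lemma~\ref{lem:power} therefore applies with $\delta=\epsilon/8$.
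Take $y_0=\max(C_\delta\kappa,\,b^{-2}\log p_0)$ and $C_\epsilon\ge K^4C_\delta$.
If $\mi\ge C_\epsilon\kappa$ and $b^2J\ge(2+\epsilon)\log p_0$, then \eqref{eq:w} gives $W\ge y_0$ and
\[
(1-\delta)b^2W\ge(1-\epsilon/8)(1-C\xi)(2+\epsilon)\log p_0\ge(2+\epsilon/2)\log p_0 .
\]
Hence $k$ is selected, apart from an event of probability at most $C_\delta/\log p_0$.
There are at most $s$ such coordinates.
Adding the error probabilities proves the theorem.
\end{proof}

\subsection*{Study designs}

\subsubsection*{Proof of Theorem~\ref{thm:size}}
\begin{proof}
(i) Without external infection, $\sum_{i\ge1}q_i=1$.
At the infection of $j$, Cauchy--Schwarz gives $\sum_iq_i^2\ge|\mathcal V_j|^{-1}$, with equality for equal weights.
With one initial case, the $l$th infection has at most $l$ possible sources.
Summing the harmonic series gives the second bound.

(ii) Each recipient has a single block, so
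\[
\widetilde m=\sum_j\int\frac{\sum_{i\ge1}c_{ij}^2}{\sum_{i\ge0}c_{ij}}\dif t\le KnT/d ,
\]
with $0/0=0$.
Now apply \eqref{eq:m} with $u=1$.

(iii) The ratio $\lambda_{\theta_k}/\bar\lambda$ lies in $[K^{-2},K^2]$, and $Z$ is independent of $(w,\mu)$ under $\bar P$.
Therefore
\[
\mathrm{KL}(\bar P\,\|\,P_{\theta_k})
=\bar\E\int\{bZ\cdot w-\log(1+bZ\cdot w)\}\bar\lambda\dif\mu
\le Cb^2\,\bar\E\,\widetilde m=O(1).
\]
For any event $\mathcal F$, we have $\bar P(\mathcal F)\log\{1/P_{\theta_k}(\mathcal F)\}\le\mathrm{KL}(\bar P\,\|\,P_{\theta_k})+\log2$.
Thus $P_{\theta_k}(\mathcal F)\to0$ implies $\bar P(\mathcal F)\to0$.
A consistent test between $\theta_k$ and $\theta_{k'}$ would force both its acceptance region and its rejection region to have $\bar P$-probability tending to zero, which is impossible.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:simple}}
\begin{proof}
The residual depends only on $\omega$.
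By Hoeffding's inequality, a false selection has probability at most $2p_0^{-\epsilon/4}$.
For the true coordinate, $\bar\lambda=\lambda_0\cosh b$ and $w=v\tanh(b)/b$.
The condition on $v$ in Lemma~\ref{lem:power} thus holds for small $b$, and $W=\{1+O(b^2)\}\mi$.

It remains to verify \eqref{eq:fit} with $\kappa=\log\log n$.
Let $\Lambda=\bar\lambda\int\dif\mu\le K^2n$, $l_0=\lceil\log_2(K^2n)\rceil$, and $y=x+\log(l_0+1)\ge1$.
Apply \eqref{eq:exp} with the constants $f=\pm2^{-l}$.
With $\bar P$-probability at least $1-2e^{-x}$,
\[
|\ms-\Lambda|\le2^{-l}\Lambda+2^ly\quad\text{for all }0\le l\le l_0 .
\]
If $\Lambda>y$, choose $l$ with $2^l\le(\Lambda/y)^{1/2}<2^{l+1}$.
Then $|\ms-\Lambda|\le3(\Lambda y)^{1/2}$, and so $\int(\widetilde\lambda-\bar\lambda)^2\dif\mu\le9Ky$.
If $\Lambda\le y$, truncation bounds the same integral by $K^3y$.
This proves \eqref{eq:fit}.
The conclusion follows from Lemma~\ref{lem:power} with $\delta=\epsilon/8$ and $y_0=\max(C_\delta\kappa,\,b^{-2}\log p_0)$, as in part (iii) of the proof of Theorem~\ref{thm:sharp}.
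\end{proof}

\end{document}
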